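# The Size of Linear Programming Formulations for Capacitated Lot Sizing with Piecewise Linear Production Costs and General Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many inequalities a linear program needs in order to solve a single-item capacitated lot sizing problem exactly, for all holding costs and all piecewise linear production costs with given breakpoints. Production is integer, capacities are positive, and zero production forms a piece of its own. Backlogging and inventory bounds are allowed. Let $n$ be the number of periods, and let $N+n$ be the number of triples (period, starting inventory, piece) that occur in feasible production plans. We show that for *every* feasible instance the answer is $\Theta(N)$, with absolute constants. These are the triples over which the dynamic programming algorithm of Shaw and Wagelmans runs. Hence its running time $O(n^2\bar q\bar d)$, where $\bar q$ is the average number of pieces and $\bar d$ the average demand, is also the size of a formulation, and this order cannot be improved even for constant demands and capacities. The lower bound is unconditional, but its constant is very small. It also determines, for every instance, the order of the number of minimizations needed by a $(\min,+)$-recursion.

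**Key words:** Economic lot sizing, extended formulations, dynamic programming, nonnegative rank.

## 1 Introduction

In single-item capacitated lot sizing, the demands of $n$ periods must be met at minimum production and holding cost, without exceeding the production capacity of any period. Florian *et al.* (1980) solved the problem with arbitrary costs in $O(n^2\bar c\bar d)$ time, where $\bar c$ and $\bar d$ denote average capacity and average demand. Shaw and Wagelmans (1998) lowered this to $O(n^2\bar q\bar d)$ for production costs with $\bar q$ linear pieces on average, while still allowing arbitrary holding costs. Their algorithm spends amortized constant time on each combination of a period, a starting inventory and a piece.

When the problem is part of a larger model, one would rather have a linear program than an algorithm. Eppen and Martin (1987) and Martin *et al.* (1990) showed how to turn dynamic programs into linear programs with additional variables, now called extended formulations. The recursion of Florian *et al.* gives one of size $O(n^2\bar c\bar d)$. Formulations of size $O(n^3)$ are known for constant capacities, fixed-charge production costs and linear holding costs; see Pochet and Wolsey (1993) and Van Vyve (2006). The algorithm of Shaw and Wagelmans does not translate directly, because it relies on a queue whose contents depend on the costs.

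Lower bounds on the size of extended formulations go back to Yannakakis (1991). For knapsack polytopes, and hence for lot sizing, superpolynomial bounds were obtained by Pokutta and Van Vyve (2013) and Avis and Tiwary (2015). A recent preprint makes the exponent linear in the number of items [18]. Chan *et al.* (2016) showed that linear programs of size $n^{d/2}$ for constraint satisfaction problems are no stronger than $d$ rounds of the Sherali–Adams hierarchy, and a near-cubic bound has been announced for the spanning tree polytope [19]. As far as lot sizing is concerned, the known bounds come from specially constructed instances. They do not tell us how large a formulation must be for given demands, capacities and breakpoints.

In this paper we answer that question for the model of Shaw and Wagelmans, under the conventions of Section 2. Count the triples (period, starting inventory, piece) that occur in some feasible plan, subtract $n$, and call the result $N$. We give a formulation with at most $30N$ inequalities. We then prove that every formulation has at least $\gamma N$ inequalities, where $\gamma>0$ is an absolute constant. Thus no pattern in the data, such as constant demands or equally spaced breakpoints, allows a linear program to save more than a constant factor. We are not aware of an earlier result of this kind for a lot sizing model.

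The upper bound is an application of the block method of van Herk (1992) and Gil and Werman (1993) for sliding minima. Our main contribution is the lower bound. Its general scheme is the hyperplane separation bound, which Rothvoss (2017) credits to Fiorini. Testing nonnegative factors against a signed density by Fourier analysis is an idea of Chan *et al.* (2016), and random linear hashing is familiar from work on the 3SUM problem (Baran *et al.* (2008)). Two ingredients appear to be new. The first is a bound, sharp up to a constant factor, on the nonnegative rank of a matrix associated with an *arbitrary* finite set of pairs of integers. The second is a way to add up such bounds over the periods of an arbitrary instance. This needs an argument, since formulation sizes do not add up even under Cartesian products (Liu (2026)).

Section 2 describes the model and Section 3 constructs the formulation. The lower bound is proved in Section 4. Section 5 treats special cases, start-up costs and $(\min,+)$-recursions, and Section 6 concludes.

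## 2 Problem Description

Period $t=1,\dots,n$ has an integer demand $d_t\ge 0$ and an integer capacity $c_t\ge 1$. Let $D=\sum_t d_t=n\bar d$. We work with the cumulative production $X_t$, which differs from the ending inventory by a constant, and call its values *levels*. A *plan* is an integer vector $X=(X_0,\dots,X_n)$ such that

$$
\begin{array}{llr}
X_0=0,\quad X_n=D, & & (1)\\
0\le x_t:=X_t-X_{t-1}\le c_t, & t=1,\dots,n, & (2)\\
s_t^{\min}\le X_t-\sum_{k\le t}d_k\le s_t^{\max}, & t=1,\dots,n. & (3)
\end{array}
$$

The inventory bounds in (3) may be infinite, and $s_t^{\min}=0$ forbids backlogging. We assume that a plan exists. Intervals of levels or amounts are always intervals of integers.

The range $[0,c_t]$ is partitioned into *pieces* $I_t^i=[l_t^i,u_t^i]$, $i=0,\dots,q_t$. We take $I_t^0=\{0\}$, so that a set-up cost can be charged. Let $\bar q=\sum_t q_t/n$. An *instance* consists of the demands, capacities, inventory bounds and pieces. The costs are not part of it.

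Write $[\![\,\cdot\,]\!]$ for the indicator of a statement. To a plan we associate the vector with coordinates

$$
y_{ti}=[\![x_t\in I_t^i]\!],\qquad x_{ti}=x_t\,y_{ti},\qquad z_{ta}=[\![X_t=a]\!]\quad(0\le a\le D).
$$

The linear functions of this vector are exactly the objectives with arbitrary holding costs and with production costs that are affine on every piece. Let $P$ be the convex hull of the vectors of all plans.

A *formulation* is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. Its *size* is its number of inequalities. The minimum size is the extension complexity $\mathrm{xc}(P)$.

The componentwise minimum and maximum of two plans are plans. Hence there are a lowest plan $L$ and a highest plan $U$. Put $W_t=U_t-L_t$ and $W=\sum_t W_t$, and note that $W_0=W_n=0$.

**Lemma 1** *There is a sequence of $W+1$ plans from $L$ to $U$ in which each step raises one coordinate by one.*

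**Proof.** Let $X\ne U$ be a plan, and let $t_1,\dots,t_2$ be a maximal run of periods with $X_t<U_t$. Comparison with $U$ shows that $x_{t_1}<c_{t_1}$ and $x_{t_2+1}>0$. Let $t$ be the first period of the run with $x_{t+1}>0$. Either $t=t_1$ or $x_t=0$, so $x_t<c_t$. Raising $X_t$ by one therefore preserves (1)–(3). Start from $L$ and repeat. $\square$

A *transition* of period $t$ is a pair $(a,a')$ with $a\in[L_{t-1},U_{t-1}]$, $a'\in[L_t,U_t]$ and $0\le a'-a\le c_t$. By Lemma 1, both levels occur in plans. Joining the beginning of one such plan to the end of the other shows that every transition occurs in a plan.

Call $(a,i)$ *usable* in period $t$ if some transition $(a,a')$ has $a'-a\in I_t^i$. Let $N_t$ be the number of usable pairs, and define

$$
N=\sum_{t=1}^n (N_t-1).
$$

Since $W_{t-1}+1\le N_t\le (D+1)(q_t+1)$, we have

$$
W\le N=O(n^2\bar q\bar d). \tag{4}
$$

Also, $N=0$ if and only if $W=0$, in which case $P$ is a point. The next two sections show that $\mathrm{xc}(P)=\Theta(N)$.

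## 3 The Network Formulation

We construct an acyclic network with a node $(t,a)$ for every $t$ and every $a\in[L_t,U_t]$. If $W_{t-1}=W_t=0$, then period $t$ has a single transition. It gets one arc, whose flow is fixed to 1 by an equation.

For any other period $t$ we build one subnetwork for each piece $I_t^i=[l,u]$. Let

$$
H_i=[L_{t-1}+l,\;U_{t-1}+u]\cap[L_t,U_t]
$$

be the interval of levels that can be reached with this piece. Partition the integers into consecutive *blocks* of length $u-l+1$. For each $a'\in H_i$, create an *up-node* and a *down-node*, both with an *exit arc* to $(t,a')$. If $a'$ and $a'+1$ lie in $H_i$ and in the same block, add an arc from the up-node of $a'$ to that of $a'+1$, and an arc from the down-node of $a'+1$ to that of $a'$.

Now let $(a,i)$ be usable. The window $[a+l,a+u]$ consists of a final segment of one block and a possibly empty initial segment of the next. If the final segment meets $H_i$, add an *entry arc* from $(t-1,a)$ to the up-node of the smallest common element. If the initial segment meets $H_i$, add an entry arc to the down-node of the largest common element.

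The subnetwork then contains a path from $(t-1,a)$ to $(t,a')$ exactly when $(a,a')$ is a transition with $a'-a\in I_t^i$.

Consider the unit flows from $(0,0)$ to $(n,D)$. Let $z_{ta}$ be the flow through $(t,a)$, and let $y_{ti}$ be the flow through the subnetwork of $I_t^i$. Let $x_{ti}$ be the sum of the flows on its exit arcs, each multiplied by its level $a'$, minus the corresponding sum for the entry arcs and their levels $a$. In periods with a single transition, $y_{ti}$ and $x_{ti}$ are constants. This affine map takes the paths onto the vectors of the plans. Since the flow polytope is the convex hull of the paths, we have a formulation with at most one inequality per arc.

It remains to count arcs. Period $t$ has at most $2N_t+4\sum_i|H_i|$ of them. Consider a pair $(a',i)$ with $a'\in H_i$. If $a'-l_t^i\le U_{t-1}$, then $(a'-l_t^i,i)$ is usable, so there are at most $N_t$ such pairs. Otherwise $I_t^i$ contains $a'-U_{t-1}$, which leaves at most one $i$ for each $a'$. Hence $\sum_i|H_i|\le N_t+W_t+1$, and the period has at most $6(N_t-1)+4W_t+10$ arcs.

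At most $2W$ periods have $W_{t-1}+W_t>0$. The total is therefore at most $6N+24W$, and (4) gives the following.

**Theorem 1** *Every instance has a formulation of size at most $30N$.*

## 4 The Lower Bound

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following consequence of Farkas' lemma, due to Yannakakis (1991).

*(Y)* Let the rows of a matrix correspond to affine functions that are nonnegative on $P$, and its columns to points of $P$. If each entry is the value of the function at the point, then the nonnegative rank is at most $\mathrm{xc}(P)+1$.

Apply this to the functions $z_{ta}$ and the plans of Lemma 1. Each of these plans visits a pair $(t,a)$ that no earlier one visits, so the matrix has rank $W+1$. Thus

$$
\mathrm{xc}(P)\ge W. \tag{5}
$$

This bound takes no account of the pieces. To capture them, we first study a matrix that makes no reference to lot sizing.

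### 4.1 The Sumset Matrix

For $A,B\subseteq\mathbb Z$, write $A+B=\{a+b: a\in A,\ b\in B\}$ and define

$$
S_{A,B}(a,b)=1-[\![a\in A]\!]-[\![b\in B]\!]+[\![a+b\in A+B]\!].
$$

This number is 0, 1 or 2. For a finite set $\Omega\subset\mathbb Z^2$, let $M_\Omega$ be the matrix whose columns are indexed by $\Omega$ and whose rows are the finitely many distinct restrictions of the functions $S_{A,B}$ to $\Omega$. Later, $a$ will be a level and $b$ a breakpoint.

**Theorem 2** *For every finite $\Omega\subset\mathbb Z^2$, the nonnegative rank of $M_\Omega$ is at least $2^{-781}|\Omega|$.*

The proof occupies the next two subsections. We choose a random row and put signed weights on its entries. The expected weighted sum is a negative multiple of $|\Omega|$, whereas each rank-one term can lower it by at most a constant.

### 4.2 The Weights

Let $\mathbb T=(\mathbb R/\mathbb Z)^{64}$, with its uniform probability measure $\lambda$, and let $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The Fourier coefficients of a function $\mu$ on $\mathbb T$ are $\hat\mu(m)=\int\mu(\xi)e(-m\cdot\xi)\,d\lambda(\xi)$, $m\in\mathbb Z^{64}$. We need a density which has small support, but which looks nearly uniform along any single direction.

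**Lemma 2** *There are a compact set $V\subset\mathbb T$ and a continuous function $\mu\ge0$, vanishing outside $V$ and with integral 1, such that*

1. *$\lambda(V)\le\lambda(V+V)\le 2^{-14}$;*
2. *$\Gamma:=\sum_m|\hat\mu(m)|\le 2^{192}$;*
3. *on every line through the origin, the sum of $|\hat\mu(m)|$ over the nonzero integer points $m$ is at most $1/4$.*

**Proof.** On $\mathbb R/\mathbb Z$, let $\Lambda(x)=8\max\{0,1-8|x|\}$ for $|x|\le 1/2$. Its Fourier coefficients are $\hat\Lambda(0)=1$ and

$$
\hat\Lambda(h)=\left(\frac{\sin(\pi h/8)}{\pi h/8}\right)^2\in[0,1]\qquad(h\neq0),
$$

and they sum to $\Lambda(0)=8$. Choose a prime $r$ with $2^{24}<r<2^{25}$, and define

$$
\mu(\xi)=\frac1r\sum_{j=0}^{r-1}\ \prod_{\nu=1}^{64}\Lambda(\xi_\nu-j^\nu/r).
$$

The support $V$ is a union of $r$ cubes of side $1/4$. So $V+V$ is covered by $r^2$ cubes of side $1/2$, and its measure is at most $2^{50-64}$. It also contains a translate of $V$, which proves 1.

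Next,

$$
\hat\mu(m)=\Big(\prod_\nu\hat\Lambda(m_\nu)\Big)\cdot\frac1r\sum_{j=0}^{r-1}e\Big(-\sum_\nu m_\nu j^\nu/r\Big). \tag{6}
$$

The average in (6) has modulus at most 1. Hence $\Gamma\le 8^{64}$, which proves 2.

For 3, we use the bound of Weil (1948): if an integer polynomial $F$ has degree $k$ modulo $r$, with $1\le k<r$, then $|\sum_{j=0}^{r-1} e(F(j)/r)|\le(k-1)\sqrt r$. Thus, unless $m\equiv0\pmod r$, the average in (6) has modulus at most $63/2^{12}$.

Given a line, choose a coordinate $\nu$ that is not identically zero on it. Distinct points of the line have distinct values of $m_\nu$, and the product in (6) is at most $\hat\Lambda(m_\nu)$. The points with $m\not\equiv 0$ therefore contribute at most $8\cdot63/2^{12}<1/8$. The other nonzero points contribute at most $\sum_{h\ne0}\hat\Lambda(rh)\le 64/(3r^2)<1/8$. $\square$

Let $\theta,\sigma_1,\sigma_2$ be independent uniform points of $\mathbb T$. We give the pair $(a,b)\in\mathbb Z^2$ the random weight

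$$
\Psi(a,b)=\mu(a\theta+\sigma_1)+\mu(b\theta+\sigma_2)-\tfrac16 .
$$

For a finite set $Y$ of pairs, $\Psi(Y)$ denotes the sum of their weights. The point of the next lemma is that its bound does not depend on $Y$.

**Lemma 3** *For every finite $Y\subset\mathbb Z^2$, we have $\mathbb E\max\{0,-\Psi(Y)\}\le 2^{777}$.*

**Proof.** Assume that $Y$ is nonempty. For $j=1,2$, the *$j$-degree* of a pair in $Y$ is the number of pairs in $Y$ with the same $j$-th coordinate. Let $\Delta_j$ be the least integer such that at least $|Y|/3$ pairs have $j$-degree at most $\Delta_j$, and let $Y_j$ be the set of these pairs.

For each $j$, fewer than $|Y|/3$ pairs have $j$-degree below $\Delta_j$. So at least $|Y|/3$ pairs have 1-degree at least $\Delta_1$ and 2-degree at least $\Delta_2$. Among these pairs, the $j$-th coordinate takes at most $|Y|/\Delta_j$ values. Therefore $|Y|/3\le|Y|^2/(\Delta_1\Delta_2)$, that is, $\Delta_1\Delta_2\le3|Y|$.

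Let $\rho_j$ be the distribution of the $j$-th coordinate of a uniform element of $Y_j$. All its probabilities are at most $3\Delta_j/|Y|$, and so

$$
\sum_a\rho_1(a)^2\cdot\sum_b\rho_2(b)^2\le\frac{9\Delta_1\Delta_2}{|Y|^2}\le\frac{27}{|Y|}. \tag{7}
$$

Put $G_j=\sum_a\rho_j(a)\mu(a\theta+\sigma_j)$. Since $\mu\ge0$,

$$
\Psi(Y)\ \ge\ \frac{|Y|}{3}(G_1+G_2)-\frac{|Y|}{6}.
$$

Thus $\Psi(Y)$ is always at least $-|Y|/6$, and it is negative only if $G_1<1/2$ and $G_2<1/2$. We bound the probability of this event.

Let $R_j(x)=\sum_a\rho_j(a)e(ax)$, so that $|R_j|\le 1$. The Fourier series of $\mu$ converges absolutely, and gives

$$
G_j=1+\sum_{m\ne0}\hat\mu(m)\,e(m\cdot\sigma_j)\,R_j(m\cdot\theta).
$$

Write $Z_j(m)=|\hat\mu(m)|\,|R_j(m\cdot\theta)|$. On the event in question, $\sum_{m\ne0}Z_j(m)>1/2$ for both $j$. By part 3 of Lemma 2, any one line contributes at most $1/4$ to such a sum. Hence, with $\sum'$ denoting summation over the linearly independent pairs $(m,m')$,

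$$
{\sum}'Z_1(m)Z_2(m')\ \ge\ \tfrac12\cdot\tfrac14=\tfrac18 .
$$

By the Cauchy–Schwarz inequality, this implies

$$
Q:={\sum}'|\hat\mu(m)|\,|\hat\mu(m')|\,|R_1(m\cdot\theta)|^2\,|R_2(m'\cdot\theta)|^2\ \ge\ \frac1{64\,\Gamma^2}.
$$

For linearly independent $m$ and $m'$, the point $(m\cdot\theta,m'\cdot\theta)$ is uniform on $(\mathbb R/\mathbb Z)^2$. Parseval's identity and (7) therefore give $\mathbb E\,Q\le27\,\Gamma^2/|Y|$. By Markov's inequality, the event has probability at most $64\cdot27\,\Gamma^4/|Y|$. Multiplying by $|Y|/6$ gives $288\,\Gamma^4\le2^{777}$. $\square$

### 4.3 Proof of Theorem 2

Consider the random row $S=S_{A,B}$ given by

$$
A=\{a\in\mathbb Z: a\theta+\sigma_1\in V\},\qquad B=\{b\in\mathbb Z: b\theta+\sigma_2\in V\}.
$$

Fix $(a,b)$ and put $\varepsilon=2^{-14}$. The points $\xi_1=a\theta+\sigma_1$ and $\xi_2=b\theta+\sigma_2$ are independent and uniform. If $a+b\in A+B$, then $\xi_1+\xi_2\in V+V$. Since $\mu$ vanishes outside $V$, it follows that

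$$
\mu(\xi_j)\,S(a,b)\le\mu(\xi_j)\,[\![\xi_1+\xi_2\in V+V]\!],\qquad j=1,2.
$$

The right-hand side has expectation $\lambda(V+V)\le\varepsilon$. Moreover, $\mathbb E\,S(a,b)\ge1-2\lambda(V)\ge1-2\varepsilon$. Hence

$$
\mathbb E\sum_{\omega\in\Omega}\Psi(\omega)S(\omega)\ \le\ \Big(2\varepsilon-\frac{1-2\varepsilon}{6}\Big)|\Omega|\ \le\ -\frac{|\Omega|}{7}. \tag{8}
$$

Now suppose that $M_\Omega$ is a sum of $K$ nonzero nonnegative rank-one matrices. Write one of them as $\varphi(S)g(\omega)$, with $\varphi,g\ge0$ and $\max g=1$. Then $\varphi\le2$, because no entry of $M_\Omega$ exceeds 2. With $Y_\tau=\{\omega:g(\omega)>\tau\}$, we have

$$
\varphi(S)\sum_\omega g(\omega)\Psi(\omega)=\varphi(S)\int_0^1\Psi(Y_\tau)\,d\tau\ \ge\ -2\int_0^1\max\{0,-\Psi(Y_\tau)\}\,d\tau .
$$

The sets $Y_\tau$ are not random. By Lemma 3, the expectation of this term is therefore at least $-2^{778}$. Summing over the $K$ terms and comparing with (8) gives $K\ge|\Omega|/(7\cdot2^{778})$. $\square$

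### 4.4 Valid Inequalities for One Period

We return to the lot sizing instance. Fix a period $t$, and let $x^*=L_t-L_{t-1}$ be its production in the lowest plan. We look for valid inequalities whose slacks reproduce a sumset matrix. In order to combine the periods later, we also need them to be tight when nothing is produced and when the lowest plan is followed.

Call an amount $b$ *eligible* if $b=l_t^i$ for some $i\ge1$ with $x^*\notin I_t^i$. A *candidate* is a pair $(a,b)$ such that

$$
b\text{ is eligible},\qquad a\in[L_{t-1},U_{t-1}]\setminus\{L_{t-1},L_t\},\qquad L_t<a+b\le U_t .
$$

Let $C_t$ be the set of candidates.

We compare $|C_t|$ with $N_t$. Suppose that $(a,i)$ is usable and $a\notin\{L_{t-1},L_t\}$. Then $(a,l_t^i)$ is a candidate, unless $I_t^i$ contains one of the three numbers $0$, $x^*$ and $L_t-a$. Furthermore, any level belongs to at most $W_t+1$ usable pairs, because the pieces are disjoint. We thus lose at most $W_t+1$ pairs at the level $L_{t-1}$, at most three at each of the other $W_{t-1}$ levels, and at most $W_t$ more if $L_t$ is one of these. Hence $|C_t|\ge N_t-1-2W_t-3W_{t-1}$, and

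$$
\sum_t|C_t|\ \ge\ N-5W. \tag{9}
$$

Colour every integer red or blue. Call an eligible amount $b$ *active* if

- $b>x^*$ and $L_{t-1}+b$ is red, or
- $b<x^*$ and $L_t-b$ is blue.

A candidate $(a,b)$ is *good* if $b$ is active, $a$ is red and $a+b$ is blue.

**Lemma 4** *For every colouring and all $A,B\subseteq\mathbb Z$, there is an affine function $\Phi^t_{A,B}$, nonnegative on $P$, whose value at a plan is*

1. *zero if $x_t=0$;*
2. *zero if $(X_{t-1},X_t)=(L_{t-1},L_t)$;*
3. *$S_{A,B}(a,b)$ if $(X_{t-1},x_t)=(a,b)$ is a good candidate.*

**Proof.** Define a potential on the levels by

$$
\psi(a)=\begin{cases}2+[\![a\in A]\!] & \text{if $a$ is red},\\ [\![a\in A+B]\!] & \text{if $a$ is blue}.\end{cases} \tag{10}
$$

If $x^*>0$, we make two exceptions and set $\psi(L_{t-1})=3$ and $\psi(L_t)=0$. In all cases $0\le\psi\le3$. Define a production cost by

$$
\beta(x)=\begin{cases}0 & \text{if } x=0,\\ 3-[\![b\in B]\!]+(x-b) & \text{if the piece containing $x$ has an active left end $b$},\\ 3 & \text{otherwise}.\end{cases}
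$$

Since $\beta$ is affine on every piece,

$$
\Phi^t_{A,B}=\psi(X_t)-\psi(X_{t-1})+\beta(x_t)
$$

is a linear function of the vector of the plan.

Property 1 is immediate, and it includes property 2 when $x^*=0$. If $x^*>0$, the left end of the piece containing $x^*$ is not eligible. Then $\beta(x^*)=3$, and property 2 follows. For a good candidate, neither $a$ nor $a+b$ is exceptional. The value is then

$$
[\![a+b\in A+B]\!]-2-[\![a\in A]\!]+3-[\![b\in B]\!]=S_{A,B}(a,b),
$$

which is property 3.

Suppose that the value is negative on a transition $(a,a')$, and let $b=a'-a$. Then $b>0$ and $\beta(b)<3$. So $b$ is active, $b\in B$ and $\beta(b)=2$. This forces $\psi(a)=3$ and $\psi(a')=0$. There are three cases.

- If $x^*>0$ and $a=L_{t-1}$, then $b>x^*$, because $a'\ge L_t$ and $b\ne x^*$. Hence $a'$ is red and not exceptional, so $\psi(a')\ge2$.
- If $x^*>0$ and $a'=L_t$, then $b<x^*$, because $a\ge L_{t-1}$ and $b\ne x^*$. Hence $a$ is blue and not exceptional, so $\psi(a)\le1$.
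- Otherwise both potentials are given by (10). Then $a\in A$, so $a'\in A+B$ and $\psi(a')\ge1$.

Each case is a contradiction. $\square$

### 4.5 Combining the Periods

For each candidate $(a,b)\in C_t$ we fix a plan. It reaches the level $a$ at time $t-1$ in any feasible way, and continues with

$$
X_k=\max\{a+b,\ L_k\},\qquad k=t,\dots,n.
$$

This is a plan, since $(a,a+b)$ is a transition, $L_k\le X_k\le U_k$, and $0\le x_k\le L_k-L_{k-1}$ for $k>t$.

Consider a period $k>t$. If $L_k\le a+b$, the plan produces nothing in it. If $L_{k-1}\ge a+b$, the plan follows the lowest plan in it. At most one period satisfies $L_{k-1}<a+b<L_k$. If there is one, we call it the *landing period* of the candidate.

We now make two independent random choices. For each period, colour the integers independently by fair coins. Also choose a set $J$ of periods, including each period independently with probability $1/2$. Let $\Omega_t$ be empty if $t\notin J$. For $t\in J$, let it consist of the good candidates of period $t$ that have no landing period in $J$.

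Being good prescribes the colours of at most three integers, and these prescriptions never conflict. Indeed, $a\ne a+b$ since $b\ge1$, and the definition of a candidate gives $L_{t-1}+b\ne a+b$ and $L_t-b\ne a$. So a candidate is good with probability at least $1/8$. The conditions on $J$ hold with probability at least $1/4$. By (9), we can therefore fix the choices so that

$$
\sum_t|\Omega_t|\ \ge\ (N-5W)/32. \tag{11}
$$

Form the matrix in *(Y)* whose rows are the functions $\Phi^k_{A,B}$ with $k\in J$, and whose columns are the plans of the candidates in $\Omega_t$ with $t\in J$. It consists of blocks indexed by $(k,t)$. By Lemma 4, block $(t,t)$ is $M_{\Omega_t}$, up to repeated rows. For $k>t$, block $(k,t)$ is zero, since $k$ is not the landing period of any candidate in $\Omega_t$.

Suppose that a nonnegative rank-one term had positive entries in both of the blocks $(t,t)$ and $(k,k)$, with $k>t$. It would then have a positive entry in block $(k,t)$, which is impossible. The nonnegative rank of the matrix is thus at least the sum of the nonnegative ranks of its diagonal blocks. Theorem 2 and (11) give

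$$
\mathrm{xc}(P)+1\ \ge\ 2^{-786}(N-5W).
$$

If $N>0$, then $\mathrm{xc}(P)\ge W\ge1$ by (5). Hence $N\le(5+2^{787})\,\mathrm{xc}(P)$. Together with Theorem 1, this proves our main result.

**Theorem 3** *Let $\gamma=2^{-788}$. For every feasible instance as in Section 2 (integer production, positive capacities, and $\{0\}$ as a separate piece),*

$$
\gamma N\ \le\ \mathrm{xc}(P)\ \le\ 30N .
$$

## 5 Special Cases and Extensions

### 5.1 Constant Demands and Capacities

Let $d_t=d\ge1$ and $c_t=2d$ for all $t$, with no backlogging and no upper bounds on inventory. Let $q_t=q$, with arbitrary breakpoints. Then $L_t=td$ and $U_t=\min\{2td,nd\}$.

For $2\le t\le n/2$, every piece is usable from every level in $[td,2(t-1)d]$. Hence $N_t-1\ge(t-2)qd$. Summing over $t$ and using (4) yields the following.

**Theorem 4** *For these instances and $n\ge6$, we have $\mathrm{xc}(P)=\Theta(n^2qd)$, wherever the breakpoints lie.*

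### 5.2 General Production Costs

If every amount is a piece of its own, then all production cost functions are allowed, and $N_t$ is the number of transitions of period $t$. Take the network of Florian *et al.* (1980), delete the arcs that no plan uses, and fix the flow on the arcs that every plan uses. At most $2N$ inequalities remain. By Theorem 3, this formulation is optimal up to a constant factor for every instance.

### 5.3 Start-up Costs

Add set-up variables $\delta_t\in\{0,1\}$, with $\delta_0=0$ and with $\delta_t=1$ whenever $x_t>0$. Let $P'$ be the polytope obtained by appending the coordinates $\delta_t$ and $\delta_t(1-\delta_{t-1})$ to the vectors of the plans. Since $P$ is a projection of $P'$, the lower bound carries over.

For an upper bound, split each node $(t,a)$ according to the value of $\delta_t$. Use one copy of the network of period $t$ for each pair $(\delta_{t-1},\delta_t)$, and omit positive production when $\delta_t=0$. The new coordinates are sums of flows through these copies. This proves the next statement.

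**Theorem 5** *With start-up costs, $\gamma N\le\mathrm{xc}(P')\le120N+4n$.*

### 5.4 Recursions

A *$(\min,+)$-recursion* for an instance is a fixed sequence of assignments. Each assignment computes a linear form in the cost vector $\kappa$, the sum of two earlier values, or the minimum of two earlier values. The last value must equal $\min_{v\in P}\kappa\cdot v$ for every real $\kappa$.

**Theorem 6** *For every instance as in Theorem 3, the least number of minimizations in a $(\min,+)$-recursion is $\Theta(N)$.*

**Proof.** The shortest path recursion on the network of Section 3 uses at most $30N$ minimizations.

For the converse, we use the standard passage from recursions to formulations (compare Martin *et al.* (1990)). Suppose that a recursion has $K$ minimizations. Replace each assignment $w=\min\{w',w''\}$ by the inequalities $w\le w'$ and $w\le w''$, and keep the other assignments as equations. By monotonicity, the maximum of the last variable over this system is the value that the recursion computes.

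The vector $\kappa$ occurs only in the right-hand sides, and it does so linearly. The dual program therefore minimizes $\kappa\cdot\Pi(\eta)$ over $\eta$ in a polyhedron $F$, where $\Pi$ is linear, neither $F$ nor $\Pi$ depends on $\kappa$, and $F$ is described by equations and $2K$ sign constraints. The polyhedra $\Pi(F)$ and $P$ have the same minimum in every direction, so they are equal. Hence $2K\ge\mathrm{xc}(P)\ge\gamma N$. $\square$

Theorem 6 does not extend to arbitrary algorithms. Take three periods with capacity $D$, all demand in the last period, and general production costs. Then $N=\Theta(D^2)$, and solving the problem amounts to one $(\min,+)$-convolution of length $D+1$. For polynomially bounded integer costs, Alman and Vassilevska Williams (2026) compute such a convolution in truly subquadratic time. Theorems 3 and 6 show that neither a formulation nor a recursion can match this saving.

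## 6 Conclusion

For the lot sizing model of Section 2, we have determined the size of a smallest linear programming formulation of every instance, up to an absolute constant factor. It is given by the number of feasible combinations of a period, a starting inventory and a piece, and a network flow formulation attains it.

Two questions remain. Our constant $\gamma$ is far too small to say anything about instances of practical size, and we have not tried to optimize it. Furthermore, the lower bound uses general holding costs. For linear holding costs Theorem 1 still provides a formulation, but much smaller ones exist for some instances, and we do not know which quantity takes the place of $N$.

## References

[1] J. Alman and V. Vassilevska Williams, 2026. Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs, arXiv:2610.06783.

[2] D. Avis and H.R. Tiwary, 2015. On the Extension Complexity of Combinatorial Polytopes, *Mathematical Programming* **153**, 95-115.

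[3] I. Baran, E.D. Demaine and M. Pătraşcu, 2008. Subquadratic Algorithms for 3SUM, *Algorithmica* **50**, 584-596.

[4] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, 2016. Approximate Constraint Satisfaction Requires Large LP Relaxations, *Journal of the ACM* **63**(4), Article 34.

[5] G.D. Eppen and R.K. Martin, 1987. Solving Multi-item Capacitated Lot-sizing Problems using Variable Redefinition, *Operations Research* **35**, 832-848.

[6] M. Florian, J.K. Lenstra and A.H.G. Rinnooy Kan, 1980. Deterministic Production Planning: Algorithms and Complexity, *Management Science* **26**, 669-679.

[7] J. Gil and M. Werman, 1993. Computing 2-D Min, Median, and Max Filters, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **15**, 504-507.

[8] M. Liu, 2026. Unbounded Savings in the Extension Complexity of Cartesian Products, arXiv:2611.33631.

[9] R.K. Martin, R.L. Rardin and B.A. Campbell, 1990. Polyhedral Characterization of Discrete Dynamic Programming, *Operations Research* **38**, 127-138.

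[10] Y. Pochet and L.A. Wolsey, 1993. Lot-Sizing with Constant Batches: Formulation and Valid Inequalities, *Mathematics of Operations Research* **18**, 767-785.

[11] S. Pokutta and M. Van Vyve, 2013. A Note on the Extension Complexity of the Knapsack Polytope, *Operations Research Letters* **41**, 347-350.

[12] T. Rothvoss, 2017. The Matching Polytope has Exponential Extension Complexity, *Journal of the ACM* **64**(6), Article 41.

[13] D.X. Shaw and A.P.M. Wagelmans, 1998. An Algorithm for Single-item Capacitated Economic Lot Sizing with Piecewise Linear Production Costs and General Holding Costs, *Management Science* **44**, 831-838.

[14] M. van Herk, 1992. A Fast Algorithm for Local Minimum and Maximum Filters on Rectangular and Octagonal Kernels, *Pattern Recognition Letters* **13**, 517-521.

[15] M. Van Vyve, 2006. Linear-Programming Extended Formulations for the Single-item Lot-sizing Problem with Backlogging and Constant Capacity, *Mathematical Programming* **108**, 53-77.

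[16] A. Weil, 1948. On Some Exponential Sums, *Proceedings of the National Academy of Sciences* **34**, 204-207.

[17] M. Yannakakis, 1991. Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences* **43**, 441-466.

[18] Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence, 2026. Preprint, arXiv:2612.35578.

[19] A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope, 2026. Preprint, arXiv:2612.14834.
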